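# Dynamic Moral Hazard with Drift Ambiguity: When Are Incentives Compressed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous-time agency model of Dumav (2021), in which both parties are maxmin about the drift of output. For continuous effort costs and continuous, possibly different, degrees of ambiguity, we characterize the principal's value by an Isaacs equation and prove that it is smooth in the employment region. Neither smoothness nor the shape of the retirement region is assumed. We then take quadratic effort cost, a slack bound on effort, and common ambiguity proportional to effort. If absolute risk aversion is nonincreasing and noise exceeds an explicit bound, more ambiguity lowers pay–performance sensitivity at *every* positive continuation value. Some bound on noise is necessary: when noise is small, sensitivity rises on most of the range where it had been claimed to fall. In the same quadratic model, effort at a given positive wage falls at every level of noise.

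## 1. Introduction

Should pay respond less to performance when the link between effort and output is poorly understood? Dumav (2021) examines this question by adding drift ambiguity to the model of Sannikov (2008). His Theorem 1 characterizes the optimal contract under two assumptions: the Hamilton–Jacobi–Bellman–Isaacs (HJBI) equation has a unique smooth solution, and the stopping region has the form $\{0\}\cup[W_{gp},\infty)$. His Theorem 2 states that affine ambiguity lowers the sensitivity $Y(W)$ at continuation values $W$ below the profit-maximizing value $\overline W$. The sign above $\overline W$ is left open.

This paper makes two contributions. The first removes both assumptions of the characterization. Theorem 1 constructs the solution of the HJBI equation and shows that it is the principal's value. It allows the parties to perceive different ambiguity and the relationship to last forever. This matters in the quadratic model with proportional ambiguity, where both earlier assumptions fail.

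The second contribution determines how that ambiguity affects incentives. Let effort $a$ cost $a^2/2$, let its upper bound be slack, and let the drift lie in $[a-\phi a,a+\phi a]$. Suppose that the utility $u$ has nonincreasing absolute risk aversion, and that the discount rate $r$ and the volatility $\sigma$ satisfy
$$\sigma\sqrt r\ \ge\ 2(1-\phi)^2u'(0).$$
Theorem 2 shows that $Y(W)$ then falls with $\phi$ at every $W>0$, including the range left open before.

Theorem 2 also shows that the earlier statement needs correcting. When $r\sigma^2$ is small, ambiguity *raises* $Y$ on all but a vanishing fraction of the range below $\overline W$. A small constant component of ambiguity raises it on the whole of that range (Proposition 2).

The proofs use the marginal cost of promised utility as the independent variable. In that variable the HJBI equation is semilinear in the employment region. The response of incentives to ambiguity then solves a two-dimensional linear system whose signs can be tracked.

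### Related Literature

Without ambiguity, the closest result to Theorem 1 is that of Possamaï and Touzi (2025); see also Strulovici and Szydlowski (2015). Possamaï and Touzi assume a strictly convex cost and utility of power growth. They use conjugate functions, and they observe that there is no upper retirement point when the marginal cost of effort vanishes at zero. Using a multiplier as the state is familiar from Marcet and Marimon (2019) and Miao and Zhang (2015). Bovo, De Angelis and Villeneuve (2026) obtain regularity and monotonicity properties of incentives in a finite-horizon model without ambiguity.

Miao and Rivera (2016) and Szydlowski and Yoon (2022) let only the principal be ambiguity averse, and find that this can strengthen incentives. Mastrolia and Possamaï (2018), Hernández-Santibáñez and Mastrolia (2019) and Sung (2022) treat two-sided ambiguity over a finite horizon. Dumav's comparative statics follow Quah and Strulovici (2013) and rely on ranking the derivatives of the value function. Our argument does not use such a ranking.

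## 2. The model

Under $\mathbb P^0$, output $X$ is $\sigma>0$ times a Brownian motion. Processes are progressively measurable for its completed filtration $(\mathcal F_t)$. For a bounded process $\mu$, Girsanov's theorem defines on each $\mathcal F_t$ a law $\mathbb P^\mu$ under which $X$ has drift $\mu$. Given effort $a$, party $i\in\{A,P\}$ considers all drifts $a+\theta$ with $|\theta|\le\kappa^i(a)$, as in Chen and Epstein (2002). We assume throughout:

- **(A.1)** The action set $\mathcal A\subset[0,\infty)$ is compact, contains $0$, and has maximum $\bar a$. The cost $h$ is continuous, with $h(0)=0<h(a)$ for $a>0$.
- **(A.2)** The functions $\kappa^A,\kappa^P\ge0$ are continuous.
- **(A.3)** The utility $u\in C^1[0,\infty)$ is increasing and strictly concave, with $u(0)=0$ and $u'(\infty)=0$.

Write
$$\bar u=u(\infty),\quad C=u^{-1},\quad F_0=-C,\quad \beta=1/u'(0),\quad k=2/(r\sigma^2).$$

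### 2.1. The contracting problem

A contract consists of wages $c_t\ge0$, recommended effort $a_t$, and a retirement time $\tau\le\infty$. After $\tau$, production and effort stop and the wage is constant. The agent and the principal receive
$$\inf_{|\theta|\le\kappa^A(a)}\mathbb E^{a+\theta}\,r\!\int_0^\infty\! e^{-rt}\big(u(c_t)-h(a_t)\big)dt,\qquad \inf_{|\theta|\le\kappa^P(a)}\mathbb E^{a+\theta}\,r\!\int_0^\infty\! e^{-rt}\big((a_t+\theta_t)1_{t<\tau}-c_t\big)dt .$$
The continuation value $W_t$ is the conditional version of the first expression, started at $t$.

A contract is *admissible* if $W_{T_n}$ and $\int_0^{T_n}u(c_t)dt$ lie in $L^2(\mathbb P^0)$ for some bounded stopping times $T_n\uparrow\infty$. It is *incentive compatible* if $a$ maximizes the agent's payoff. For $W_0\in[0,\bar u)$, let $V(W_0)$ be the supremum of the principal's payoff over admissible, incentive-compatible contracts that give the agent $W_0$.

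### 2.2. Incentive compatibility

Let $f(a,Y)=aY-\kappa^A(a)|Y|-h(a)$. Let $\Gamma$ be the closed set of pairs $(a,Y)\in\mathcal A\times\mathbb R$ in which $a$ maximizes $f(\cdot,Y)$.

**Lemma 1.** *In an admissible, incentive-compatible contract there is a process $Y$ with $(a_t,Y_t)\in\Gamma$ a.e. and*
$$dW_t=r\big(W_t-u(c_t)+h(a_t)+\kappa^A(a_t)|Y_t|\big)dt+rY_t\,(dX_t-a_tdt).\tag{2.1}$$
*Moreover $W\ge0$, and $W=c=a=0$ once $W$ has reached zero.*

The term $\kappa^A|Y|$ compensates the agent for his pessimism. It makes the drift of $W$ equal to $r(W-u+h)$ under his worst case, as in Step 4 of the proof of Dumav's Theorem 1. The HJBI equation displayed in that paper omits this term. We keep it, because the sequential problem requires it.

## 3. Basic properties of the optimal contract

The HJBI equation is
$$F(W)=\sup_{\substack{c\ge0\\ (a,Y)\in\Gamma}}\ \min_{|\theta|\le\kappa^P(a)}\Big\{a+\theta-c+F'(W)\big(W-u(c)+h(a)+\kappa^A(a)|Y|+\theta Y\big)+\frac{F''(W)Y^2}{k}\Big\}.\tag{3.1}$$

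**Definition 1.** A *solution* of (3.1) is a continuous, strictly concave function $F$ on $[0,\bar u)$, of class $C^1$ on $(0,\bar u)$, such that:

- $F-F_0$ is nonnegative and tends to zero at $0$ and at $\bar u$;
- (3.1) holds with "$\ge$" almost everywhere;
- on the employment region $\mathcal C=\{F>F_0\}$, $F$ is $C^2$, $F''<0$, and (3.1) holds.

We write $\overline W$ for the maximizer of $F$.

**Theorem 1.** *Assume (A.1)–(A.3).*

*(a) Equation (3.1) has exactly one solution $F$, and $V=F$. The value is unchanged if wages and retirement times are required to be bounded.*

*(b) If $W_0\notin\mathcal C$, immediate retirement is optimal. If $W_0\in\mathcal C$, take any Borel selection $(c(W),a(W),Y(W))$ of maximizers in (3.1). Let $W$ follow (2.1) until it leaves $\mathcal C$, and retire the agent then. This equation has a weak solution. In its filtration the contract is incentive compatible, and gives $W_0$ to the agent and at least $F(W_0)$ to the principal.*

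*(c) If that solution is adapted to output, the contract is admissible and optimal. This is the case whenever $Y(\cdot)$ is positive and of locally bounded variation.*

The proof works with $y=-F'(W)$. Define
$$C^*(y)=\max_{c\ge0}\{yu(c)-c\},\qquad \Phi(y)=\max_W\{F(W)+yW\},\qquad G=\Phi-C^*,$$
$$\pi(a,Y,y)=a-y\big(h(a)+\kappa^A(a)|Y|\big)-\kappa^P(a)\,|1-yY| .$$
The function $C^*$ is $C^1$ and vanishes on $(-\infty,\beta]$. On $[\beta,\infty)$ its derivative increases strictly to $\bar u$. The wage is zero for $y\le\beta$ and solves $yu'(c)=1$ otherwise. On $\mathcal C$ we have $W=\Phi'(y)$, and (3.1) reads
$$G(y)=\max_{(a,Y)\in\Gamma}\Big\{\pi(a,Y,y)-\frac{Y^2}{k\Phi''(y)}\Big\}.\tag{3.2}$$

### 3.1. The common worst case

Dumav's Proposition 3 holds without his shape restrictions on $\kappa$.

**Proposition 1.** *Suppose $\kappa^A=\kappa^P=\kappa$ and $\kappa(0)=0$. Every maximizer in (3.1) at $W\in\mathcal C$ satisfies $Y>0$ and $1+F'(W)Y\ge0$. Hence $a-\kappa(a)$ is a worst-case drift for both parties.*

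## 4. The power of incentives under ambiguity

We now take the quadratic cost used in the proof of Dumav's Theorem 2.

- **(Q)** $h(a)=a^2/2$ and $\mathcal A=[0,\bar a]$ with $\bar a\ge u'(0)$. Both parties have $\kappa(a)=\phi_0+\phi a$, where $0<\phi<1$ and $0\le\phi_0\le r\sigma^2/(8\bar a)$.

Put $\lambda=1-\phi$ and $s=\lambda^2/2$.

**Lemma 2.** *Under (Q), the maximizer in (3.1) is unique on $\mathcal C$. With $y=-F'(W)$, it satisfies*
$$Y=\frac{G(y)+\phi_0}{s}<u'(0),\qquad a=\lambda Y,\qquad yY<1,\qquad \Phi''(y)=\frac{Y}{ks(1-yY)}.\tag{4.1}$$
*It defines an optimal contract. If $\phi_0=0$, then $G>0$ on $\mathbb R$, $\mathcal C=(0,\bar u)$, and $F'(0+)=\infty$.*

Thus for $\phi_0=0$ there is no upper retirement point, and $F$ is not smooth at zero. Wages become positive above $W^c=\Phi'(\beta)>\overline W$.

**Theorem 2.** *Assume (Q) with $\phi_0=0$. Then $Y(W;\phi)$ is differentiable in $\phi$, and the following hold.*

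*(a) **Compression at every continuation value.** Suppose $u\in C^3$, $u''<0$, and for some $\gamma\ge1$*
$$u'''u'\ge(3-\gamma)(u'')^2,\qquad 2r\sigma^2\ge\gamma(\gamma+2)(1-\phi)^4u'(0)^2.\tag{4.2}$$
*Then $\partial_\phi Y(W;\phi)<0$ for all $W\in(0,\bar u)$. Any $\hat\phi\in(\phi,1)$ gives strictly lower sensitivity and effort at every such $W$.*

*(b) **Single crossing.** For all $u,r,\sigma,\phi$ there is $W^*\in(0,W^c]$ such that $\partial_\phi Y<0$ on $(0,W^*)$ and $\partial_\phi Y>0$ on $(W^*,W^c)$.*

*(c) **Reversal.** Fix $u$, $\bar a$ and $\phi<\hat\phi$. There is $L>0$ such that, for all small enough $r\sigma^2$,*
$$Y(W;\hat\phi)>Y(W;\phi)\quad\text{whenever}\quad Lr\sigma^2\le W\le\min\{\overline W(\phi),\overline W(\hat\phi)\}.$$
*The ratio of the left endpoint to the right endpoint tends to zero with $r\sigma^2$.*

*(d) **Effort at a given wage.** For all $u,r,\sigma$, the effort that accompanies a given positive wage is strictly decreasing in $\phi$. So is the effort at $\overline W(\phi)$.*

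The case $\gamma=2$ is nonincreasing absolute risk aversion, and gives the bound in the introduction. The case $\gamma=3$ requires only $u'''\ge0$.

The reversal has a simple explanation. By (4.1), $Y(\overline W)=2F(\overline W)/(1-\phi)^2$. With little noise, $F(\overline W)$ is close to the first-best profit. Because the agent's marginal utility rises as his pay falls, this profit declines less than in proportion to $(1-\phi)^2$.

Part (c) contradicts Dumav's Theorem 2. The argument for that theorem uses his Proposition 4, according to which more ambiguity lowers $F'$ everywhere. This cannot hold, since the difference of two value functions tends to zero at both ends of $(0,\bar u)$.

## 5. Extension to constant ambiguity

The term $\phi_0$ acts as a flow cost of employment that retirement avoids. Its effect is opposite to the one stated in Dumav's Theorem 2.

**Proposition 2.** *Assume (Q), fix $\phi$, and let $0\le\phi_0<\hat\phi_0\le r\sigma^2/(8\bar a)$. Then*
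$$Y(W;\hat\phi_0)>Y(W;\phi_0)\quad\text{for}\quad 0<W\le\min\{\overline W(\phi_0),\overline W(\hat\phi_0)\}.$$
*This interval is nonempty if $\hat\phi_0$ is small enough.*

## 6. Concluding remarks

In the quadratic model with proportional ambiguity, the effect on sensitivity depends on the noise in output, while effort at a given positive wage always falls.

The results have three limits. The comparative statics are proved only for quadratic cost and common perceptions. We do not claim that the constant in (4.2) is optimal. For general costs, contracts adapted to output approach the value, but we prove that they attain it only as stated in Theorem 1(c).

# APPENDICES

The letter $K$ denotes a constant that may change from line to line.

## A. The dual equation

Comparing $f(a,Y)$ with $f(0,Y)$ gives $h(a)\le K|Y|$ on $\Gamma$. Hence $a\to0$ as $Y\to0$ in $\Gamma$, and
$$|\pi(a,Y,y)-\pi(a,Y,y')|\le K|Y||y-y'|,\qquad \pi(a,Y,y)\le a-yh(a)\ \text{ for } y\ge0.\tag{D.1}$$
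In particular $\pi\le a+K|yY|$. For $w>0$ and $g>0$ put
$$H(y,w)=\max_\Gamma\Big(\pi-\frac{Y^2}{kw}\Big)^+,\qquad Q(y,g)=k\sup_{\Gamma,\,Y\ne0}\frac{(\pi-g)^+}{Y^2},$$
and let $H=0$ for $w\le0$.

By these bounds, $H$ is continuous on $\mathbb R^2$ and nondecreasing in $w$. The function $Q$ is finite and locally Lipschitz, because locally only values of $|Y|$ bounded away from zero contribute. For $g>0$,
$$H(y,w)\le g\ \Rightarrow\ wQ(y,g)\le1,\qquad H(y,w)\ge g\ \Rightarrow\ wQ(y,g)\ge1.\tag{D.2}$$

**Lemma 3.** *There is a convex nondecreasing $\Phi\in C^1(\mathbb R)$ such that $G=\Phi-C^*$ has the following properties.*

*(i) If a $C^2$ function $\psi$ touches $\Phi$ locally from below at $y$, then $H(y,\psi''(y))\le G(y)$. If it touches from above, the reverse inequality holds.*

*(ii) On $\{G>0\}$, $Q(y,G)>0$, $\Phi$ is $C^2$, and $\Phi''=1/Q(y,G)$.*

*(iii) $0\le G\le\bar a$ and $G(\pm\infty)=0$.*

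*Proof.* **Step 1. Construction.** Let $\Psi(y)=\beta^{-1}\int_y^{y+\beta}C^*$. This $C^2$ function dominates $C^*$ and vanishes for $y\le0$. Choose $\delta_j\downarrow0$ with $\delta_j|\Psi''|\le1$ on $[0,j]$. Let $N_j(y,\cdot)$ be the inverse of $w\mapsto H(y,w)+\delta_jw$. Then $N_j(y,g)$ is continuous and has the sign of $g$. Consider
$$\Phi_j''=N_j(y,\Phi_j-C^*)\ \text{ on }[-j,j],\qquad \Phi_j(\pm j)=C^*(\pm j).$$
The constants $0$ and $C^*(j)$ are ordered lower and upper solutions, so there is a $C^2$ solution.

On a component of $\{\Phi_j<C^*\}$, the difference $\Phi_j-C^*$ would be concave with zero boundary values, which is impossible. So $\Phi_j\ge C^*$ and $\Phi_j$ is convex. Since $\Phi_j(-j)=0$, it is also nondecreasing.

The maximum of $\Phi_j-\Psi$ is therefore attained in $[0,j]$. At $j$ the difference is nonpositive. At a maximum in $[0,j)$ we have $\Phi_j''\le\Psi''$, so
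$$\Phi_j-\Psi\le H(y,\Phi_j'')+\delta_j\Phi_j''\le\bar a+1.$$
A subsequence thus converges locally uniformly to a convex nondecreasing $\Phi\ge C^*$. To obtain (i), make the contact strict by a quartic term and pass to the limit at nearby extrema of $\Phi_j-\psi$.

**Step 2. Regularity.** A convex function has a second-order expansion a.e., and its a.e. second derivative is locally integrable. So (i) gives $G=H(y,\Phi'')$ a.e., and (D.2) gives $\Phi''Q(y,G)=1$ a.e. on $\{G>0\}$.

On that set $y\mapsto Q(y,G(y))$ is locally Lipschitz. A zero would make $\Phi''$ non-integrable, so there is none. By (i) and (D.2), $\Phi''=1/Q(y,G)$ holds there in the viscosity sense. The right side is continuous. Subtracting its second antiderivative from $\Phi$ leaves a function that is both convex and concave. This proves (ii).

Suppose $\Phi$ has a kink at $y_0$. Then $G(y_0)=0$, and $G\ge\epsilon|y-y_0|$ on one side near $y_0$, for some $\epsilon>0$. Parabolas of any curvature touch $\Phi$ from below at $y_0$, so $\pi(\cdot,\cdot,y_0)\le0$ on $\Gamma$. On that side, (D.1) gives
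$$Q(y,G(y))\le k|y-y_0|\sup_{Y\neq0}\frac{(K|Y|-\epsilon)^+}{Y^2}.$$
Again $\Phi''$ is not integrable. Hence $\Phi\in C^1$.

**Step 3. Limits.** For $y\ge0$, (D.1) gives $G(y)\le\max_a\{a-yh(a)\}$. This is at most $\bar a$ and tends to zero as $y\to\infty$.

For $y\le0$, $G=\Phi$ is nondecreasing. Suppose $G\ge g>0$ there. Since $\pi\le a+K|yY|$, and $a\le g/2$ for small $|Y|$, we get $Q(y,G)\le K(1+y^2)$. Then
$$G(0)\ge\int_{-\infty}^0|y|\,\Phi''(y)\,dy=\infty,$$
a contradiction. ∎

## B. Proofs for Sections 2 and 3

### Proof of Lemma 1

We use the following standard facts (El Karoui, Peng and Quenez, 1997, Sections 2–3; Chen and Epstein, 2002, Theorem 2.2). Let $T$ be a bounded stopping time and $M_T\in L^2(\mathcal F_T)$. The worst-case conditional expectation $M_t$ of $M_T-r\int_t^Te^{-rv}h(a_v)dv$ is the unique square-integrable solution of
$$dM_t=re^{-rt}\big(Y_t\,dX_t-f(a_t,Y_t)\,dt\big)\tag{B.1}$$
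with terminal value $M_T$. Moreover, $M_0$ rises strictly if $M_T$, or $f(a_t,Y_t)$ along this solution, is raised weakly everywhere and strictly on a non-null set.

The drift sets are stable under pasting. These facts therefore apply on each $[0,T_n]$ to
$$M_t=r\int_0^te^{-rv}u(c_v)dv+e^{-rt}W_t,$$
and (B.1) becomes (2.1). If $(a,Y)\notin\Gamma$ on a non-null set, switching to a measurable maximizer of $f(\cdot,Y_t)$ before some $T_n$ is strictly profitable. If $W_{t\wedge T_n}<0$ with positive probability, so is switching permanently to zero effort on that event.

Under the drift $-\kappa^A(0)\operatorname{sgn}Y$, the process $M$ has drift $re^{-rt}(f(0,Y)-f(a,Y))\le0$. Thus $e^{-rt}W_t$ is a nonnegative supermartingale and is absorbed at zero. After absorption $Y=0$, hence $a=0$, and hence $c=0$. ∎

### Proof of Theorem 1

We begin with an observation. Let $F\ge F_0$ be strictly concave and $C^1$ on $(0,\bar u)$, and let $y=-F'(W)$. Then $W$ is the unique maximizer of $v\mapsto F(v)+yv$, while $C^*(y)=\max_v\{F_0(v)+yv\}$. It follows that
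$$G(y)=F(W)+yW-C^*(y)\ge0,\quad\text{with equality if and only if }F(W)=F_0(W).\tag{B.2}$$

**Step 1. Existence.** Take $\Phi$ from Lemma 3. By (iii), $\Phi'(-\infty)=0$ and $\Phi'(\infty)=\bar u$. If $\Phi$ is affine on an interval, then $G=0$ there by (ii). The interval then lies in $(-\infty,\beta]$, and $\Phi'=0$ on it. So each $W\in(0,\bar u)$ equals $\Phi'(y)$ for exactly one $y$.

The function $F(W)=\inf_y\{\Phi(y)-yW\}$ is therefore strictly concave and $C^1$ on $(0,\bar u)$, with $F'=-y$ and $F\ge F_0$. We have $F(0+)=F(0)=\inf\Phi=0$. Also $F(W)-F_0(W)\le G(C'(W))\to0$ as $W\to\bar u$. On $\mathcal C$, (B.2) and (ii) give $F''=-1/\Phi''<0$, and (i) gives (3.2), which is (3.1).

Finally, let $F''(W)=-q$ exist, and take $q'>q$. A parabola with second derivative $-q'$ touches $F$ from below at $W$. Hence one with second derivative $1/q'$ touches $\Phi$ from below at $y$. Applying (i) and letting $q'\downarrow q$ gives $\pi-qY^2/k\le G(y)$ on $\Gamma$. This is (3.1) with "$\ge$".

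From now on, $F$ is any solution. Let $\Lambda(\theta)$ be the expression in braces in (3.1), minus $F(W)$.

**Step 2. $V\le F$.** Take an admissible, incentive-compatible contract. Let $\zeta$ be the earlier of $\tau$ and the first zero of $W$. Let $S_n=n\wedge\inf\{t:W_t\ge w_n\}$, where $w_n\uparrow\bar u$. Since $W$ is continuous and stays below $\bar u$, we have $S_n\to\infty$.

Before $\zeta$, choose $\theta=-\kappa^P(a)\operatorname{sgn}(1+F'(W)Y)$. When $Y=0$, $\Lambda(\theta)\le0$ by (B.2). When $Y\ne0$, the same holds at almost all times, because the occupation formula lets us ignore a null set of values of $W$.

Apply the Itô–Tanaka formula, noting that the singular part of $F''$ is nonpositive. Localize away from $W=0$, and remove the localization by bounded and monotone convergence. With $T=\zeta\wedge S_n$,
$$\mathbb E^{a+\theta}\Big[r\int_0^Te^{-rt}(a_t+\theta_t-c_t)dt+e^{-rT}F(W_T)\Big]\le F(W_0).$$
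After $T$, take $\theta=0$. By Jensen's inequality and Lemma 1, the principal's remaining payoff is at most $F_0(W_T)+\bar a1_{S_n<\zeta}$. Her guaranteed payoff is thus at most $F(W_0)+\bar a\,\mathbb E^{a+\theta}[e^{-rS_n}1_{S_n<\zeta}]$. Let $n\to\infty$.

**Step 3. $V\ge F$.** For $W_0\notin\mathcal C$, retire at once. Otherwise let $I$ be the component of $\mathcal C$ containing $W_0$. On compact subsets of $I$, maximizers in (3.1) exist and are bounded, because $F''<0$. They have $|Y|$ bounded away from zero, because $G>0$.

Fix $\epsilon>0$. Choose an increasing grid $(v_i)_{i\in\mathbb Z}$ through $W_0$ that exhausts $I$. Make it so fine that a maximizer at $v_i$ gives $\min_\theta\Lambda\ge-\epsilon$ on $[v_{i-1},v_{i+1}]$. Starting at $v_i$, hold that maximizer fixed in (2.1) until $W$ reaches a neighboring grid point, and repeat. The resulting process is adapted to output.

Let $T_n$ be the minimum of $n$ and the exit time from $[v_{-n},v_n]$. For $|\theta|\le\kappa^P(a)$, Itô's formula gives
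$$F(W_0)-\epsilon\le\mathbb E^{a+\theta}\Big[r\int_0^{T_n}e^{-rt}(a_t+\theta_t-c_t)dt+e^{-rT_n}F(W_{T_n})\Big].\tag{B.3}$$
For any effort $\hat a$ and $|\theta|\le\kappa^A(\hat a)$, it also gives
$$\mathbb E^{\hat a+\theta}\Big[r\!\int_0^{T_n}\!\!e^{-rt}\big(u(c)-h(\hat a)\big)dt+e^{-rT_n}W_{T_n}\Big]-W_0=\mathbb E^{\hat a+\theta}\,r\!\int_0^{T_n}\!\!e^{-rt}\big((\hat a+\theta)Y-h(\hat a)-f(a,Y)\big)dt.\tag{B.4}$$
The right side is nonpositive for $\theta=-\kappa^A(\hat a)\operatorname{sgn}Y$. It is nonnegative for every $\theta$ when $\hat a=a$.

Retiring at $T_n$ with wage $C(W_{T_n})$ therefore gives a bounded, incentive-compatible contract worth $W_0$ to the agent. The term $e^{-rT_n}(F-F_0)(W_{T_n})$ tends to zero uniformly, because $F-F_0$ is bounded and vanishes at the ends of $I$. So (B.3) gives $V\ge F-\epsilon$. Every solution thus equals $V$, which proves (a).

**Step 4. The feedback contract.** For a Borel selection, (2.1) has locally bounded coefficients on $I$, and its diffusion coefficient is locally bounded away from zero. Such an equation has a weak solution up to its exit time $\tau$, with $W_\tau$ an endpoint of $I$ on $\{\tau<\infty\}$ (Karatzas and Shreve, 1991, Section 5.5). If the diffusion coefficient is also positive and of locally bounded variation, pathwise uniqueness holds (Nakao, 1972), and the solution is adapted to $X$. In either case (B.3) holds with $\epsilon=0$, and so does (B.4).

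We claim that, for $|\theta|\le\kappa^A(a)$,
$$\sup_n\mathbb E^{a+\theta}\big[e^{-rT_n}C(W_{T_n})\big]\le K.\tag{B.5}$$
When $W>\overline W$ we have $y>0$ and $\pi>0$, so $y\kappa^A(a)|Y|\le\bar a$. Since $\Lambda(0)\ge0$, the drift of $e^{-rt}F(W_t)$ there is
$$re^{-rt}\big(\Lambda(0)-a+c-\theta yY\big)\ge-2\bar a\,re^{-rt}.$$
The function $\tilde F(W)=F(W\vee\overline W)$ has a locally Lipschitz derivative on $I$. So $e^{-rt}\tilde F(W_t)$ has drift at least $-Kre^{-rt}$. Since $\tilde F\le K-C$, (B.5) follows.

By Fatou's lemma and (B.5), $W$ does not reach $\bar u$ in finite time. For each $\delta>0$ there is $K_\delta$ with $(W-K_\delta)^+\le\delta C(W)$. Hence (B.5) also gives
$$\mathbb E^{a+\theta}[e^{-rT_n}W_{T_n}]\to\mathbb E^{a+\theta}[e^{-r\tau}W_\tau1_{\tau<\infty}].$$
Let $n\to\infty$ in (B.4), using this limit for $\hat a=a$ and Fatou's lemma for deviations. The contract is incentive compatible and worth $W_0$ to the agent. Since $F$ is bounded above and $F(W_\tau)=F_0(W_\tau)$, the reverse Fatou lemma in (B.3) gives the principal at least $F(W_0)$.

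The same argument, applied conditionally, shows that $W$ is the agent's continuation value. Both $W$ and wages are bounded up to the times $S_n$ of Step 2. The contract is therefore admissible when it is adapted to output. This proves (b) and (c). ∎

### Proof of Proposition 1

If $Y\le0$, then $a=0$ and $\pi=0<G$, so $Y$ is not a maximizer. Suppose $Y>0$ and $yY>1$. Choose $a'$ with $(a',1/y)\in\Gamma$. Then
$$\pi(a',1/y,y)=a'-\kappa(a')-yh(a')\ge a-\kappa(a)-yh(a)\ge\pi(a,Y,y).$$
Since $1/y<Y$, the pair $(a',1/y)$ does strictly better in (3.2). ∎

## C. Proofs for Sections 4 and 5

### Proof of Lemma 2

We compute $Q(y,g)$. If $Y>0$, the agent chooses $a=\lambda\tilde Y$, where $\tilde Y=\min\{Y,\bar a/\lambda\}$. Then
$$\pi\le s(2\tilde Y-y\tilde Y^2)-\phi_0,$$
with equality if $yY\le1$. Positive sensitivities therefore contribute at most $k\big(s^2/(g+\phi_0)-sy\big)^+$ to $Q$. This bound is attained exactly at $Y=(g+\phi_0)/s$, provided that this value satisfies $Y\le\bar a$ and $yY<1$.

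If $Y<0$, then $a=0$. Such pairs contribute nothing when $y\ge0$ or $\phi_0=0$. Otherwise $\pi\le\phi_0(2|yY|-1)$, and they contribute at most $ky^2\phi_0^2/(g+\phi_0)$. For $-s/\phi_0\le y\le0$ this is below the previous bound, and $Q\le2ks^2/\phi_0$. If $G(-s/\phi_0)>0$, integrating $\Phi''=1/Q$ twice gives $G(0)>1/(4k\phi_0)\ge\bar a$, contrary to Lemma 3. So $G=0$ for $y\le-s/\phi_0$.

On $\{G>0\}$ we thus have $0<Q\le k\big(s^2/(G+\phi_0)-sy\big)$. In particular $y(G+\phi_0)<s$.

If $G\not\equiv0$, it attains its maximum at some $y_m$. There $(C^*)'=\Phi'>0$, so $y_m>\beta$. Hence $(G+\phi_0)/s<1/\beta\le\bar a$ everywhere, and the bound on $Q$ is attained. This proves uniqueness and (4.1). The function $Y(\cdot)$ is positive and $C^1$, so Theorem 1(c) applies.

Now let $\phi_0=0$. Then $H(y,w)>0$ for all $w>0$. At a zero of $G$, a function touching $\Phi$ from below has $\psi''\le0$ by Lemma 3(i). One touching from above has $\psi''\ge0$ by convexity. So
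$$\Phi''=N(y,G,s):=\frac{G}{ks(s-yG)}\tag{C.1}$$
holds on all of $\mathbb R$ in the viscosity sense, and hence classically.

If $G(y_0)=0$, then $G'(y_0)=0$, and convexity of $C^*$ gives
$$0\le G(y)\le\int_{y_0}^y(y-v)N(v,G(v),s)\,dv.$$
Gronwall's inequality yields $G\equiv0$. Then $C^*$ is affine by (C.1), which is false. So $G>0$, and $\Phi'$ maps $\mathbb R$ bijectively onto $(0,\bar u)$. ∎

### Proof of Theorem 2

**Step 1. Differentiability in $s$.** On $y\le0$, (C.1) shows that $\Phi''$ is increasing. Hence $\bar a\ge G(0)\ge y^2\Phi''(y)/2$, that is,
$$y^2Y\le2ks\bar a(1+|y|Y).$$
So $|y|Y\le1$ for $y\le-4ks\bar a$. Together with (4.1), this gives $0<Y(2-yY)\le K$ on $\mathbb R$, uniformly in $s$.

Take two values $s_1,s_2$, in either order. If $G_1-G_2$ is positive somewhere, it attains its maximum, and there $\Phi_1''\le\Phi_2''$. Using $Y_1$ as a candidate in (3.2) for the second problem gives, at that point,
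$$G_1-G_2\le(s_1-s_2)\,Y_1(2-yY_1).$$
All difference quotients of $G$ in $s$ therefore lie in $[0,K]$.

By (C.1), these quotients solve linear equations whose coefficients converge locally uniformly. They are thus precompact in $C^2_{\rm loc}$, and every limit is a bounded solution of $d''=N_Gd+N_s$, where $N_G>0$. The difference $\delta$ of two such solutions satisfies $(\delta^2)''\ge2N_G\delta^2$. So $\delta^2$ is bounded and convex, hence constant, and hence zero.

It follows that $G$ and $\Phi'$ are differentiable in $s$, locally uniformly in $y$. Since $\Phi''>0$, $Y$ is differentiable in $s$ at fixed $W$.

**Step 2. The linearized system.** Fix $s$. Put $\ell=s\sqrt k$, $y=\ell x$ and $x_0=\beta/\ell$. Define the following functions of $x$:
$$\eta=\sqrt k\,G=\ell Y,\qquad z=1-x\eta>0,\qquad n=\eta/z,\qquad \xi=-\eta',$$
$$\omega=ks\,\Phi'(y),\qquad\rho=ks\ell\,(C^*)''(y),\qquad D=s\sqrt k\,\partial_sG .$$
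We use $\rho$ on $x>x_0$ only under the hypotheses of (a). On $x<x_0$ we have $\rho=0$ and $\xi=-\omega<0$. Equation (C.1) and its derivative in $s$ give
$$\omega'=n,\qquad\xi'=\rho-n,\qquad n'=\frac{\eta^2-\xi}{z^2},\qquad z^2D''=D-\eta(1+z).\tag{C.2}$$
By Step 1, $D$ is bounded and nonnegative. Let
$$P=D'/n,\qquad E=D-\eta+\xi P,\qquad\alpha=\rho-\xi n .$$
Holding $W$ and $\ell$ fixed, we have $s\,\partial_sx=-P$, and therefore $\ell s\,\partial_sY=E$. Thus $\partial_\phi Y$ has the sign of $-E$. Substituting (C.2) gives
$$E'=\frac{\xi}{z\eta}E+\alpha P,\qquad P'=\frac{1}{z\eta}E-nP-1.\tag{C.3}$$

**Step 3. Signs, and part (b).** On an interval where $\alpha>0$, system (C.3) has positive off-diagonal coefficients. So does the system for $(-E,P)$ with the direction of $x$ reversed. The comparison principle for such systems gives two implications on that interval:

- If $E\le0$ and $P\le0$ at a point, then $E<0$ and $P<0$ to its right.
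- If $E\le0\le P$ at a point, then $E<0<P$ to its left.

Suppose $\alpha>0$ on $(-\infty,x_1)$ and $E(x_1)\le0$. We claim that $P(x_1)<0$. Otherwise $E<0<P$ on $(-\infty,x_1)$. For $x<\min\{x_0,x_1\}$ we have $\xi<0$, so $E'>0$. Hence $E\le-2\epsilon$ near $-\infty$, for some $\epsilon>0$. Since $\eta\to0$ and $D\ge0$, near $-\infty$ we get
$$\omega P=D-\eta-E\ge\epsilon,\qquad\text{that is,}\qquad D'\ge\epsilon\,\omega'/\omega.$$
As $\omega(-\infty)=0$, this forces $D(-\infty)=-\infty$, a contradiction. The claim follows.

Note also that
$$(P+D)'=\frac{E}{z\eta}-1\le-1\quad\text{wherever }E\le0.\tag{C.4}$$

For every $u$ we have $\alpha>0$ on $(-\infty,x_0)$. So $E(x_1)\le0$ with $x_1<x_0$ implies $E,P<0$ on $(x_1,x_0)$. If such points $x_1$ were unbounded below, (C.4) would give $P+D\to+\infty$ at $-\infty$. This is impossible, since $P<0$ and $D$ is bounded. Part (b) follows.

**Step 4. Part (a).** For $y>\beta$ we have $(C^*)''=-(u')^3/u''$, evaluated at the wage. Its elasticity in $y$ is $u'''u'/(u'')^2-3\ge-\gamma$. Also $x_0^2=2r\sigma^2/(\lambda^4u'(0)^2)\ge\gamma(\gamma+2)$. With $b=\gamma/x_0$, on $x>x_0$ we therefore have
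$$\rho'\ge-b\rho,\qquad bx\ge1,\qquad 2\eta<\frac2{x_0}\le\frac1b-b,\qquad 0<z<1.\tag{C.5}$$

We first show that $\xi\le b\eta$ there. Let $Z=b\eta+\eta'$. By (C.2) and (C.5),
$$Z''=bn+n'-(b\rho+\rho')\le\frac{Z-(bx-1)\eta^2}{z^2}\le\frac Z{z^2}.$$
We have $Z(x_0)>0$. If $Z$ became negative, there would be a point with $Z<0$ and $Z'<0$. From that point on, $Z$ would be concave and would tend to $-\infty$. Since $\eta'\le Z$, this contradicts $\eta>0$.

Next we show that $\alpha>0$. The ratio $R=\xi n/\rho$ is negative just to the right of $x_0$. Suppose it reaches $1$, and consider the first point where it does. There $R'\ge0$, $\xi>0$ and $\rho=\xi n$. But (C.2) gives $n'/n<n$ at that point, so
$$R'=\frac{\rho-n}{\xi}+\frac{n'}n-\frac{\rho'}\rho<2n-\frac n\xi+b\le\frac{2\eta-1/b}{z}+b<0 .$$
The last two inequalities use $\xi\le b\eta$ and (C.5). This contradiction shows that $\alpha>0$ on both sides of $x_0$. The jump of $\rho$ at $x_0$ is harmless, since $E$ and $P$ are locally Lipschitz.

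Now suppose $E(x_1)\le0$ for some $x_1$. By Step 3, $E,P<0$ on $(x_1,\infty)$. By (C.4), $P\le-x/2$ for large $x$, so $D'\le-x\omega'/2$. But $\int^\infty x\,d\omega$ is a positive multiple of $\int^{\bar u}(-F')\,dW$. This is infinite, because $F(W)\to-\infty$ as $W\to\bar u$. Hence $D\to-\infty$, a contradiction.

So $E>0$ everywhere, and $\partial_\phi Y<0$. Condition (4.2) remains true as $\phi$ rises, and $a=(1-\phi)Y$. This proves (a).

**Step 5. Part (c).** Let
$$\Pi(s)=\min_{y>0}\{C^*(y)+s/y\}.$$
A minimizer has $(C^*)'>0$, and so $C^*>0$. Using the minimizer for a smaller $s$ as a candidate for a larger one shows that $\Pi(s)/s$ is strictly decreasing.

We claim that $G(y)\to\Pi(s)$ for each $y\le0$ as $k\to\infty$. The functions $\Phi$ are convex and locally uniformly bounded. Let $\Phi_\infty=C^*+G_\infty$ be a locally uniform subsequential limit. It is nonnegative and nondecreasing, and $yG_\infty\le s$. Hence $\Phi_\infty(0)\le\Pi(s)$.

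Let $(-\infty,y^*)$ be the component of $\{yG_\infty<s\}$ that contains $0$. By (C.1), $\Phi_\infty$ is affine there, and hence constant. Since $C^*$ is unbounded, $y^*$ is finite. The constant then equals $C^*(y^*)+s/y^*\ge\Pi(s)$. This proves the claim.

By Fatou's lemma,
$$k\overline W=k\Phi'(0)=\int_{-\infty}^0\frac{G\,dy}{s(s+|y|G)}\longrightarrow\infty .\tag{C.6}$$

On $(0,\overline W]$, (4.1) gives $sY=F-WF'$ and $F''\le-ksF'$. Concavity gives $F'(W/2)\le2\bar a/W$. Hence
$$F'(W)\le\frac{2\bar a}{W}e^{-ksW/2},\qquad F(\overline W)-F(W)\le\frac{F'(W)}{ks}.$$
Since $F(\overline W)=G(0)$, we obtain
$$0\le G(0)-sY(W)\le2\bar a\Big(1+\frac1{ksW}\Big)e^{-ksW/2}.$$
Take $L$ large and then $k$ large. On $[Lr\sigma^2,\overline W]$, the sensitivity $Y$ is then uniformly as close to $\Pi(s)/s$ as we wish. This holds for both $\phi$ and $\hat\phi$, and $\Pi(\hat s)/\hat s>\Pi(s)/s$. Together with (C.6), this proves (c).

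**Step 6. Part (d).** A positive wage corresponds to a fixed $y_0>\beta$, and $\overline W$ corresponds to $y_0=0$. Effort equals $2G(y_0)/\lambda$. So, with $m=\lambda_1/\lambda_2>1$, we must show that $G_1(y_0)>mG_2(y_0)$ for $y_0\ge0$.

Put $\tilde y=(y+(m-1)y_0)/m$. Convexity of $C^*$ gives
$$\Delta(y):=m\Phi_2(\tilde y)-(m-1)C^*(y_0)-\Phi_1(y)\le mG_2(\tilde y)-G_1(y),$$
with equality at $y_0$. Suppose $\Delta(y_0)\ge0$. The right side vanishes at $\pm\infty$, so $\Delta$ attains a nonnegative maximum. There $G_1(y)\le mG_2(\tilde y)$ and $\Phi_1''(y)\ge\Phi_2''(\tilde y)/m$. But $s_1=m^2s_2$ and $y\le m\tilde y$, so (C.1) gives
$$\frac1{\Phi_1''(y)}=k\Big(\frac{s_1^2}{G_1(y)}-s_1y\Big)\ge\frac{m^3}{\Phi_2''(\tilde y)}.$$
This contradicts $m>1$. ∎

### Proof of Proposition 2

We first show that $G+\phi_0\le\hat G+\hat\phi_0$. Otherwise the left side minus the right side, which is negative at $\pm\infty$, has a positive maximum at some $y$. There $G>0$, and a vertical translate of $\Phi$ touches $\hat\Phi$ from below. Apply Lemma 3(i), using the maximizer for $\phi_0$ as a candidate:
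$$\hat G(y)\ge\hat H(y,\Phi''(y))\ge G(y)+\phi_0-\hat\phi_0.$$
This is a contradiction. It follows that $\Delta=\hat F+\hat\phi_0-F-\phi_0\ge0$.

Comparing in the same way with $\phi_0=0$ shows that $G(0)$ and $\hat G(0)$ are positive when $\hat\phi_0$ is small. The interval in the statement is then nonempty.

That interval lies in both employment regions, since $F>0>F_0$ on $(0,\overline W]$. On it, (4.1) gives
$$sY=F+\phi_0-WF',\qquad Y'=kW\Big(\frac1Y+F'\Big),\qquad F''=-ks\Big(\frac1Y+F'\Big).$$
Concavity gives $0\le F-WF'\le F$, so $Y(0+)=\phi_0/s<\hat Y(0+)$.

Suppose $\hat Y-Y$ has a first zero $W_1$ in the interval. The first identity gives $W_1\Delta'(W_1)=\Delta(W_1)\ge0$. The second gives $kW_1\Delta'(W_1)=(\hat Y-Y)'(W_1)\le0$. So $(Y,F')$ and $(\hat Y,\hat F')$ agree at $W_1$. They solve the same locally Lipschitz system, and hence agree on $(0,W_1]$. This contradicts $Y(0+)<\hat Y(0+)$. ∎
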